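\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\erre{{\mathbb{R}}}
\def\dn{{\partial_{\bf n}}}
\def\dt{{\partial_t}}
\def\vp{{\varphi}}
\def\eps{{\varepsilon}}
\def\hb{{\widehat\beta}}
\def\iO{\int_\Omega}
\def\Ob{{\overline\Omega}}
\def\calR{{\cal R}}
\def\calK{{\cal K}}
\def\calP{{\cal P}}
\def\calV{{\cal V}}
\def\calN{{\cal N}}
\def\qed{{\hfill$\square$}\medskip}

\title{An obstruction to finite-dimensional controllability for
Cahn--Hilliard systems with source term and singular potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\begin{abstract}
\noindent
We consider a nonisothermal Cahn--Hilliard system with mass source, thermal
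memory, and a logarithmic or double obstacle potential. The isothermal equation
is a special case. Up to uniformly bounded terms, the mass source is a
combination of finitely many fixed $C^2$ profiles, and the heat source is a
combination of finitely many Neumann eigenfunctions. The time-dependent
coefficients may be arbitrarily large. For the isothermal equation with quartic
potential on a torus, a few Fourier modes are known to give global approximate
controllability. We prove that, for singular potentials, no such finite family
does. The weak closure of the set of phases that can be reached from a bounded
set of initial data, in any time and for any value in $[0,1]$ of the deep quench
parameter, is nowhere dense among the phases of a given mean value in $(-1,1)$.
In particular, sufficiently fine stripes of any fixed amplitude cannot be
approximated. This follows from a pointwise bound for the oscillations of weakly
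convergent sequences of reachable phases. The main step is a backward uniqueness
property for fast transitions. It rests on a comparison principle that the
fourth-order equation satisfies asymptotically on short time intervals,
uniformly with respect to the speed of the control.
\end{abstract}
}

\section{Introduction}

Let $\Omega\subset\erre^d$, $d\ge1$, be a bounded domain with smooth boundary and
outer unit normal ${\bf n}$. For $T>0$ and $Q:=\Omega\times(0,T)$, our
{\it state system} is
\begin{align}
&\dt\vp-\Delta\mu+\gamma\vp=f \quad\mbox{in }Q,\label{s1}\\
&\mu=-\Delta\vp+\xi+F'(\vp)+a-b\,\dt w,\quad \xi\in\partial\hb(\vp),
  \quad\mbox{in }Q,\label{s2}\\
&\partial_{tt}w-\Delta(\kappa_1\dt w+\kappa_2w)+\lambda\,\dt\vp=u
  \quad\mbox{in }Q,\label{s3}\\
&\dn\vp=\dn\mu=\dn(\kappa_1\dt w+\kappa_2w)=0
  \quad\mbox{on }\partial\Omega\times(0,T),\label{s4}\\
&\vp(0)=\vp_0,\quad w(0)=w_0,\quad \dt w(0)=w_1\quad\mbox{in }\Omega.\label{s5}
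\end{align}
Here $\vp$ is the order parameter, $\mu$ the chemical potential, and $\dt w$ the
temperature. The controls are the mass source $f$ and the heat source $u$. The
convex part $\hb$ of the potential is finite exactly on $[-1,1]$. The main
examples are
\begin{equation}\label{pot}
\hb(r)=\alpha\bigl[(1+r)\ln(1+r)+(1-r)\ln(1-r)\bigr]\quad\mbox{for }|r|\le1,
\qquad \alpha\in[0,1].
\end{equation}
For $\alpha>0$ this is the logarithmic potential, and its {\it deep quench limit}
$\alpha=0$ is the double obstacle potential of \cite{BE}. For $b=\gamma=0$,
equations \eqref{s1}--\eqref{s2} form the forced Cahn--Hilliard equation.

Colli, Gilardi, Signori and Sprekels proved the well-posedness of this system in
\cite{CGSS1}. In \cite{CGSS2}, which is our starting point, they minimized a
tracking cost over a box of heat sources for $d=2$, and obtained optimality
conditions for $\alpha=0$ by letting $\alpha\searrow0$. The part of their cost that
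concerns the phase is
\begin{equation}\label{cost}
{\cal J}(\vp):=\frac{\beta_1}2\int_Q|\vp-\vp_Q|^2
+\frac{\beta_2}2\iO|\vp(T)-\vp_\Omega|^2 .
\end{equation}
Optimality conditions do not tell how small ${\cal J}$ can be made. Since an actual
device has only finitely many actuators, we ask the following question.

\vspace{2mm}\noindent
{\bf (Q)} \,If their amplitudes and the time $T$ are unrestricted, can finitely
many actuators bring $\vp(T)$ arbitrarily close to every target with values in
$[-1,1]$ and the appropriate mass?

\vspace{2mm}
The known results point to a positive answer. If a linearized equation is
self-adjoint with simple eigenvalues, then one generic profile makes it
approximately controllable \cite{Fat}. Approximate controllability of
Cahn--Hilliard type equations with nonlinearities of at most linear growth was
studied in \cite{DR}. The method of Agrachev and Sarychev \cite{AS} uses a
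polynomial nonlinearity to transfer a large low-frequency forcing to all
frequencies; see \cite{Ner} for parabolic equations. In this way,
Hern\'andez-Santamar\'{\i}a, Majumdar and de Teresa \cite[Thm.~1.2]{HMT} showed
that the Cahn--Hilliard equation with quartic potential on the $d$-dimensional
torus is globally approximately controllable, in any time, by $2d+1$ Fourier
modes. A related result for the Cahn--Hilliard--Navier--Stokes system is given in
\cite{HMW}. The extension of controllability results to singular potentials is
raised as an open problem in \cite[Sect.~7]{BDMM}.

We prove that for singular potentials the answer to {\bf (Q)} is negative. This
holds for every finite family of $C^2$ profiles in the mass source, combined with
every finite family of Neumann eigenfunctions in the heat source. The weak closure
of the reachable set is nowhere dense, and there are unreachable targets that are
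uniformly as close as one likes to a homogeneous mixture (Theorem~\ref{T1}). The
reason is a pointwise inequality: the fine oscillations of reachable phases must
have vanishing amplitude somewhere in $\Omega$ (Theorem~\ref{T2}).

This obstruction differs from the classical ones. Compactness and entropy
arguments \cite{BMS,Shi} exclude exact controllability, but they allow a dense
reachable set. Universal bounds away from the control region (see, e.g.,
\cite{FZ}) require localized controls, whereas our profiles may act on all of
$\Omega$.

The idea of the proof is to follow the solution backward from the final time. On a
short time interval, a large control shifts the phase by an element $p(t)$ of a
finite-dimensional space, and the potential acts only through the constraint
$|\vp|\le1$. Thus, large controls produce a deep quench limit of their own. It is
formally a sweeping process \cite{Mor} of Hele-Shaw type, but we have no bound for
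the variation of its input $p$. We show that no macroscopic transport of mass can
have taken place since the last time at which the shifted macroscopic profile was
close to $\pm1$ somewhere. At that time and place there was no room for
oscillations, and a local energy inequality shows that none can appear later.

Some of the tools are borrowed. The time integral of the chemical potential is the
Baiocchi variable of Hele-Shaw flow \cite{EJ}. Our comparison principle for it uses
the Aleksandrov--Bakelman--Pucci argument in the manner of Jensen \cite{Jen}. The
$L^1$ estimate for $\xi$ adapts a standard device \cite{KNP}, and the last step
uses Minty's monotonicity trick.

Section~2 contains the assumptions and the main results. Section~3 derives
estimates that do not depend on the control. Fast transitions are analyzed in
Section~4, and the proofs are completed in Section~5.

We use the notation $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and
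$W:=\{v\in H^2(\Omega):\dn v=0\}$. The inner product and the norm of $H$ are
$(\cdot,\cdot)$ and $\|\cdot\|$, the norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and
$\overline v$ is the mean value of $v$. By $A:V\to V^*$ we denote the operator
$-\Delta$ with Neumann conditions, and by $\calN$ its inverse on elements with
zero mean value. The space $V^*$ carries the norm given by
$\|v\|_*^2:=\|\nabla\calN(v-\overline v)\|^2+|\overline v|^2$.

\section{General assumptions and main results}

We fix a number $L>0$, a finite-dimensional space $E_1\subset C^2(\Ob)$, and a
number $\Lambda\ge0$. Let $E_2$ be the span of the eigenfunctions of $A$ with
eigenvalue at most $\Lambda$, and put $E:=E_1+E_2$. Our assumptions are the
following.
\begin{description}
\item[(A1)] The constants $\kappa_1>0$, $\gamma,b,\lambda,\kappa_2\ge0$,
$a\in\erre$, and the function $F\in C^1([-1,1])$ are fixed.
\item[(A2)] $\hb:\erre\to[0,+\infty]$ is convex and lower semicontinuous,
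$\hb(0)=0$, $\hb\le L$ on $[-1,1]$, and $\hb=+\infty$ elsewhere.
\item[(A3)] $f=f_0+f_1$ and $u=u_0+u_1$, where $|f_0|\le L$ and $|u_0|\le L$ a.e.\ in
$Q$, $f_1\in L^2(0,T;E_1)$, and $u_1\in L^2(0,T;E_2)$.
\item[(A4)] $\vp_0,w_0\in V$, $w_1\in H$, and $\|\vp_0\|_V+\|w_0\|+\|w_1\|\le L$.
\end{description}
No bound is imposed on $f_1$ and $u_1$. If $L\ge2\ln2$, then {\bf (A2)} covers the
whole family \eqref{pot}.

As in \cite{CGSS1}, a {\it solution} is a quadruple with
\begin{align*}
&\vp\in H^1(0,T;V^*)\cap L^\infty(0,T;V)\cap L^2(0,T;W),\quad
\mu\in L^2(0,T;V),\quad \xi\in L^2(Q),\\
&w\in H^2(0,T;V^*)\cap W^{1,\infty}(0,T;H)\cap H^1(0,T;V),
\end{align*}
that satisfies \eqref{s2} almost everywhere, \eqref{s1} and \eqref{s3} in the
variational sense with test functions in $V$, and \eqref{s5}. In particular,
$|\vp|\le1$. By \cite[Thm.~2.2]{CGSS1}, a solution exists for every $u\in L^2(Q)$
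provided that $d\le3$, the constants in {\bf (A1)} are positive, $F'$ is Lipschitz
continuous, $\vp_0\in W$, $\|\vp_0\|_\infty<1$, and
$\gamma^{-1}\|f\|_{L^\infty(Q)}+|\overline{\vp_0}|<1$. Our results hold for every
solution, so we need neither existence nor uniqueness.

The {\it reachable set} $\calR$ is the set of all final values $\vp(T)$ of
solutions, where $T>0$ is arbitrary and $\hb$, $f$, $u$, $\vp_0$, $w_0$, $w_1$ vary
subject to {\bf (A2)}--{\bf (A4)}. We write $\overline\calR$ for its closure in
$V^*$, which is also its weak closure in $H$. For $m\in(-1,1)$ we set
$$
\calK_m:=\{v\in L^\infty(\Omega):\ \|v\|_\infty\le1,\ \overline v=m\}.
$$

\begin{theorem}\label{T1}
Let $\calR$ be the reachable set under {\bf (A1)}--{\bf (A4)}. Let
$v\in L^\infty(\Omega)$ and $0<\varrho<1-\|v\|_\infty$, and put
$$
v_k:=v+\varrho\,\bigl(\cos(kx_1)-\overline{\cos(kx_1)}\bigr),\qquad k\in{\mathbb N}.
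$$
Then there are $k_0$ and $c>0$ such that
\begin{equation}\label{gap}
v_k\notin\overline\calR\quad\mbox{and}\quad\inf_{z\in\calR}\|z-v_k\|\ge c
\qquad\mbox{for all }k\ge k_0 .
\end{equation}
For every $m\in(-1,1)$, the set $\overline\calR\cap\calK_m$ is closed and nowhere
dense in $\calK_m$ with respect to the norm of $V^*$ and to each norm
$\|\cdot\|_p$, $1\le p\le\infty$.
\end{theorem}

Since $\vp(t)\in\calR$ for every $t>0$, we obtain at once a lower bound for the
cost \eqref{cost}.

\begin{corollary}
For every $m\in(-1,1)$ there is a subset of $\calK_m$, open and dense for the norm
of $H$, with the following property. If $\vp_\Omega$ belongs to it and
$\vp_Q(\cdot,t)=\vp_\Omega$ for all $t$, then there is $c>0$ such that
${\cal J}(\vp)\ge c\,(\beta_1T+\beta_2)$ for all $\beta_1,\beta_2\ge0$, all $T>0$,
and all solutions under {\bf (A1)}--{\bf (A4)}.
\end{corollary}

Theorem~\ref{T1} is a consequence of the following description of the oscillations
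that can occur in $\calR$.

\begin{theorem}\label{T2}
Let $\calR$ be the reachable set under {\bf (A1)}--{\bf (A4)}, and let
$z_n\in\calR$ satisfy
\begin{equation}\label{weak}
z_n\to v\quad\mbox{and}\quad (z_n-v)^2\to\calV
\qquad\mbox{weakly star in }L^\infty(\Omega).
\end{equation}
Then either $\calV=0$, or there is some $p\in E$ such that
\begin{equation}\label{main}
\|v+p\|_\infty=1\quad\mbox{and}\quad \calV\le1-(v+p)^2\quad\mbox{a.e.\ in }\Omega .
\end{equation}
In both cases, the essential infimum of $\,\calV$ is zero.
\end{theorem}

We close this section with some tools. The Neumann heat semigroup $J_s:=e^{-sA}$ is
symmetric, preserves positivity and constants, and is strongly continuous on $H$ and
on $C^0(\Ob)$. For $s>0$ it maps $H$ compactly into $C^2(\Ob)\cap W$, and
$\|AJ_sv\|\le\|v\|/s$.

Next, let $\vp\in H^2(\Omega)$ and $\xi\in H$ satisfy $\xi\in\partial\hb(\vp)$
almost everywhere. Comparing $\hb(\vp)$ with $\hb(0)$ and $\hb(\pm1)$, we find that
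\begin{equation}\label{xi1}
0\le\hb(\vp)\le\xi\vp=|\xi|\,|\vp|\qquad\mbox{and}\qquad|\xi|\,(1-|\vp|)\le L .
\end{equation}
Moreover, $\xi(x)(\vp(x+y)-\vp(x))\le\hb(\vp(x+y))-\hb(\vp(x))$. Using this for
$\pm y$ and forming first and second difference quotients, we obtain
$\nabla\hb(\vp)=\xi\nabla\vp$ and $\Delta\hb(\vp)\ge\xi\Delta\vp$ in the sense of
distributions. Hence, for nonnegative $\psi\in C_c^\infty(\Omega)$,
\begin{equation}\label{xi2}
\iO\xi\,\Delta(\psi\vp)\le\iO\bigl(\xi\vp-\hb(\vp)\bigr)\Delta\psi
\le\|\Delta\psi\|_\infty\,\|\xi\|_1 .
\end{equation}

Below, $C$ and $c$ denote positive constants that do not depend on $T$ or on the
particular solution. A subscript indicates dependence on a further parameter.

\section{Estimates that do not depend on the control}

We first eliminate the temperature.

\begin{lemma}\label{L1}
Every solution under {\bf (A1)}--{\bf (A4)} satisfies
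\begin{equation}\label{red}
\dt\vp+A\widetilde\mu=\sigma,\qquad
\widetilde\mu=A\vp+\xi+R\in L^2(0,T;V),
\end{equation}
with some $\sigma\in L^2(0,T;E)$ and some $R$ such that
\begin{equation}\label{R}
\int_{t}^{t+\tau}\|R\|^2\le C\tau^{1/2}
\qquad\mbox{whenever }\ 0<\tau\le1\ \mbox{ and }\ 0\le t\le T-\tau .
\end{equation}
\end{lemma}

\noindent{\em Proof.} Let $\Pi$ be the orthogonal projection onto $E_2$, and put
$\vartheta:=(I-\Pi)\dt w$ and $S:=f_0-\gamma\vp$. The space $E_2$ contains the
constants and is invariant under $A$. Thus \eqref{red} holds with
$$
\sigma:=f_1+\overline S+bA\Pi\dt w,\qquad
R:=F'(\vp)-\calN(S-\overline S)-b\vartheta ,
$$
and $\widetilde\mu=\mu-a+b\Pi\dt w-\calN(S-\overline S)$. It remains to prove
\eqref{R} for $\vartheta$.

We expand in eigenfunctions of $A$, with eigenvalues $\ell_j>\Lambda$, and mark the
coefficients by the index $j$. Let $G_j$ solve
$G''+\ell_j(\kappa_1G'+\kappa_2G)=0$ with $G(0)=0$ and $G'(0)=1$. Duhamel's formula
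and an integration by parts give
$$
w_j'=(w_{1,j}+\lambda\vp_{0,j})\,G_j'-\kappa_2\ell_j\,w_{0,j}\,G_j
+G_j'*u_{0,j}-\lambda\vp_j-\lambda\,G_j''*\vp_j .
$$
If $\kappa_2>0$, both characteristic roots have negative real parts, and they are
asymptotic to $-\kappa_1\ell_j$ and $-\kappa_2/\kappa_1$. If $\kappa_2=0$, then
$G_j'(t)=e^{-\kappa_1\ell_jt}$. In both cases, uniformly in $j$,
$$
|G_j'(t)|+\kappa_2\ell_j|G_j(t)|\le Ce^{-ct},\qquad
|G_j''(t)|\le C\bigl(\ell_je^{-c\ell_jt}+e^{-ct}\bigr).
$$
So the first four terms contribute a bounded $H$-valued function to $\vartheta$.
Furthermore, $\|G_j''\|_{L^1(0,\infty)}\le C$ and $|G_j''(t)|\le Ct^{-1}e^{-ct}$.
Since $|G_j''*\vp_j|^2\le C|G_j''|*\vp_j^2$ and $\sum_j\vp_j^2\le|\Omega|$, we
conclude, with $G_j'':=0$ for negative times, that
\begin{align*}
\int_t^{t+\tau}\sum_j|G_j''*\vp_j|^2
&\le C\int_0^{t+\tau}\sup_j\int_t^{t+\tau}|G_j''(t'-s)|\,dt'\,ds\\
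&\le C\tau+C\tau\int_\tau^\infty s^{-1}e^{-cs}\,ds\le C\tau^{1/2}.
\end{align*}
\qed

From now on we write $\mu$ for $\widetilde\mu$. In the rest of this section and in
the next one, we consider a sequence as in \eqref{weak} with $\|v\|_\infty<1$, and we
fix $\delta\in(0,1-\|v\|_\infty)$. Constants may depend on $v$ and $\delta$, but not
on $n$. After a translation in time, $z_n=\vp_n(0)$, where $\vp_n$ solves
\eqref{red} on $[-T_n,0]$. We subtract the accumulated control by setting
\begin{equation}\label{q}
p_n(t):=-\int_t^0\sigma_n,\qquad q_n:=\vp_n-p_n,\qquad\mbox{so that}\qquad
\dt q_n+A\mu_n=0,\quad q_n(0)=z_n .
\end{equation}
Since $E$ is finite-dimensional, the set
$$
\calP:=\{p\in E:\ \|v+p\|_\infty\le1-\delta\}
$$
is compact in $C^2(\Ob)$. Let $\tau_n^*\in(0,T_n]$ be the largest number such that
$p_n(t)\in\calP$ for all $t\in[-\tau_n^*,0]$. On this interval we have $|q_n|\le3$,
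and we derive two estimates there, omitting the index $n$ in the calculations.

\vspace{2mm}\noindent
\underline{\sc First estimate.}\quad
Let $s>0$ be so small that $\|J_sp-p\|_\infty\le\delta/4$ on $\calP$, and let $n$ be
so large that $|\overline{z_n}-\overline v|\le\delta/4$. Then
$v_{n,s}:=J_sv+\overline{z_n}-\overline v$ satisfies $|v_{n,s}+p|\le1-\delta/2$ for
all $p\in\calP$. The function $r:=q-v_{n,s}=\vp-(v_{n,s}+p)$ has zero mean value,
and testing \eqref{q} by $\calN r$ gives
$$
\frac12\,\frac d{dt}\|r\|_*^2+(\nabla\vp,\nabla r)+(\xi,r)+(R,r)=0 .
$$
Here $(\nabla\vp,\nabla r)\ge-\frac14\|\nabla(v_{n,s}+p)\|^2\ge-C_s$, while
$\xi r\ge\frac\delta2|\xi|-L$ by \eqref{xi1}. Therefore,
\begin{equation}\label{E1}
\delta\int_{-\tau}^0\|\xi_n\|_1\le\|q_n(-\tau)-v_{n,s}\|_*^2+C_s\,\tau^{1/2}
\qquad\mbox{for }0<\tau\le\min\{1,\tau_n^*\}.
\end{equation}
In particular, the left-hand side is bounded for large $n$.

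\vspace{2mm}\noindent
\underline{\sc Second estimate.}\quad
Let $\zeta\in C_c^\infty(\Omega)$ and $D:=\|\zeta^2\Delta q\|$. Testing \eqref{q} by
$\zeta^4q$, we obtain
$$
\frac12\,\frac d{dt}\iO\zeta^4q^2
=\bigl(-\Delta q-\Delta p+R+\xi,\ \Delta(\zeta^4q)\bigr).
$$
Since $q$ is bounded,
$$
\|\zeta\nabla q\|^2=-\iO\zeta^2q\,\Delta q+\frac12\iO q^2\Delta(\zeta^2)
\le C_\zeta(1+D).
$$
Consequently,
$$
-\bigl(\Delta q,\Delta(\zeta^4q)\bigr)\le-D^2+C_\zeta D\,(1+D^{1/2}),\qquad
\|\Delta(\zeta^4q)\|\le C_\zeta(1+D).
$$
By \eqref{xi2} and the boundedness of $\calP$ in $C^2(\Ob)$, we also have
$(\xi,\Delta(\zeta^4q))\le C_\zeta\|\xi\|_1$. Young's inequality now yields
\begin{equation}\label{E2}
\frac d{dt}\iO\zeta^4q_n^2+\|\zeta^2\Delta q_n\|^2
\le C_\zeta\bigl(1+\|R_n\|^2+\|\xi_n\|_1\bigr)
\qquad\mbox{a.e.\ in }(-\tau_n^*,0).
\end{equation}

\section{Backward uniqueness for fast transitions}

In this section we prove the following result. Note that $p_n$ may run through
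$\calP$ arbitrarily often during the time interval in question.

\begin{proposition}\label{P1}
In the above setting, let $0<\tau_n\le\tau_n^*$ and $\tau_n\to0$. Then
$q_n(-\tau_n)\to v$ weakly in $H$, and
\begin{equation}\label{var}
\iO\zeta^4(\calV+v^2)\le\liminf_{n\to\infty}\iO\zeta^4\,q_n(-\tau_n)^2
\qquad\mbox{for all }\zeta\in C_c^\infty(\Omega).
\end{equation}
\end{proposition}

We choose $s_n\searrow0$ so slowly that $\tau_n/s_n\to0$ and
$\|J_{s_n}(z_n-v)\|_\infty\to0$, and we abbreviate $J:=J_{s_n}$. For
$t\in[-\tau_n,0]$ we introduce
$$
M_n(t):=\int_t^0J\mu_n,\qquad c_n(t):=J\bigl(z_n+p_n(t)\bigr).
$$
Then $M_n\in H^1(-\tau_n,0;C^2(\Ob))$, $\dn M_n=0$, and $M_n(0)=0$. By \eqref{q}, we
have $AM_n=J(q_n-z_n)$. Hence, for large $n$,
\begin{equation}\label{M}
J\vp_n=c_n+AM_n,\qquad|c_n|\le1-\delta/2,\qquad|AM_n|\le2 .
\end{equation}

\vspace{2mm}\noindent
\underline{\sc Third estimate.}\quad
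We show that, asymptotically, $M_n$ moves only where $J\vp_n$ is close to a pure
phase:
\begin{equation}\label{E3}
\int_{-\tau_n}^0\iO\Bigl[(J\mu_n)^+(1-J\vp_n)+(J\mu_n)^-(1+J\vp_n)\Bigr]\to0 .
\end{equation}
The symmetric operator $K:=\int_0^{2s_n}J_s\,ds$ satisfies $0\le K\le2s_n$ and
$AK=I-J^2$. Testing \eqref{q} by $Kq$, we see that
$$
\int_{-\tau_n}^0\bigl(A\vp+\xi+R,\ (I-J^2)(\vp-p)\bigr)\le Cs_n .
$$
The quadratic form of $A(I-J^2)$ is nonnegative and bounded by $\|\nabla\cdot\|^2$,
so that $(A\vp,(I-J^2)(\vp-p))\ge-\frac14\|\nabla p\|^2$. By \eqref{R} and
\eqref{E1}, it follows that
$$
\int_{-\tau_n}^0(\xi,\vp-J^2\vp)
\le C\Bigl(s_n+\tau_n^{1/2}+\sup_{p\in\calP}\|p-J^2p\|_\infty\Bigr)\to0 .
$$
On the other hand, the symmetry of $J$ and \eqref{xi1} give
$$
\iO\Bigl[J(\xi^+)(1-J\vp)+J(\xi^-)(1+J\vp)\Bigr]
=\iO\bigl(|\xi|-\xi J^2\vp\bigr)\le(\xi,\vp-J^2\vp)+L|\Omega| .
$$
Finally, $(J\mu)^\pm\le J(\xi^\pm)+|J(A\vp+R)|$, and
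$\|J(A\vp+R)\|\le C/s_n+\|R\|$. This proves \eqref{E3}.

\vspace{2mm}
We now turn \eqref{E3} into a comparison principle. Maxima without further
specification are taken over $\Ob$.

\begin{lemma}\label{L2}
Let $[t_n',t_n'']\subset[-\tau_n,0]$, and let $\Phi_n\in C^2(\Ob)$ satisfy
$\dn\Phi_n=0$ and $|A\Phi_n|\le C$. Suppose that there is $\eta>0$ such that, for
large $n$ and all $t\in[t_n',t_n'']$,
\begin{equation}\label{bar}
c_n(t)+A\Phi_n\le1-\eta\quad\mbox{wherever}\quad
\Phi_n-M_n(t)\ge\max\bigl(\Phi_n-M_n(t)\bigr)-\eta .
\end{equation}
Then $\max(\Phi_n-M_n(t_n''))\le\max(\Phi_n-M_n(t_n'))+o(1)$. If, instead of
\eqref{bar}, the inequality $c_n(t)+A\Phi_n\ge-1+\eta$ holds in all of $\Ob$, then
$\max(M_n(t_n'')-\Phi_n)\le\max(M_n(t_n')-\Phi_n)+o(1)$.
\end{lemma}

\noindent{\em Proof.} Since \eqref{M} and \eqref{E3} are invariant under a change
of all signs, it suffices to prove the first assertion. Fix $\psi\in C^2(\Ob)$ with
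$\dn\psi=1$. For small $\eps>0$ and $y\in\erre^d$ with $|y|<\eps$, put
$$
U:=\Phi_n-M_n-\eps\psi,\qquad
h(y,t):=\max_{x\in\Ob}\bigl(U(x,t)+y\cdot x\bigr).
$$
The function being maximized has a negative outer normal derivative. Hence every
maximum point is interior, and there $\nabla U=-y$ and $D^2U\le0$. In particular,
$AM_n\le A\Phi_n+C\eps$ at this point. Moreover, the point maximizes
$\Phi_n-M_n(t)$ up to an error $C\eps$. If $\eps$ is small compared with $\eta$,
then \eqref{M} and \eqref{bar} show that it belongs to
$$
\Sigma(t):=\{x\in\Omega:\ D^2U(x,t)\le0,\ \ J\vp_n(x,t)\le1-\eta/2\}.
$$
On this set, $|\det D^2U|\le|\Delta U|^d\le C$.

The function $h(y,\cdot)$ is absolutely continuous. For a.e.\ $(y,t)$, its
derivative equals $\dt U(x,t)=J\mu_n(x,t)$, where $x$ is any maximum point. The area
formula for the map $-\nabla U(\cdot,t)$ therefore gives, for a.e.\ $t$,
$$
\int_{|y|<\eps}(\dt h)^+\,dy\le\int_{\Sigma(t)}(J\mu_n)^+\,|\det D^2U|
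\le\frac C\eta\iO(J\mu_n)^+(1-J\vp_n).
$$
We integrate over $(t_n',t_n'')$ and use \eqref{E3}. Since
$|h(y,t)-\max(\Phi_n-M_n(t))|\le C\eps$, the assertion follows by letting first
$n\to\infty$ and then $\eps\searrow0$.\qed

\begin{lemma}\label{L3}
We have $\ \sup_{t\in[-\tau_n,0]}\|M_n(t)\|_\infty\to0$.
\end{lemma}

\noindent{\em Proof.} Put $\theta:=\delta/16$ and $\eta:=\delta^2/256$. Choose
$\rho>0$ such that $|p(x)-p(x')|\le\eta$ whenever $p\in\calP$ and $|x-x'|\le\rho$.
There are finitely many points $x_i\in\Ob$, nonnegative functions
$\chi_i\in C^2(\Ob)$, and a number $\kappa>0$ such that the sets $\{\chi_i=0\}$ are
nonempty and cover $\Ob$, and
$$
\dn\chi_i=0,\qquad|A\chi_i|\le\eta,\qquad
\chi_i\ge\kappa\ \mbox{ outside }B_\rho(x_i).
$$
To construct them, take cut-off functions that are constant along the normals near
$\partial\Omega$ and multiply them by a small number.

Suppose that the assertion is false. Then, along a subsequence, the supremum is at
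least some $\eps_0\in(0,\kappa/8]$. For $k\ge0$, let $t_n^k$ be the last time at
which $\|M_n\|_\infty=2^{-k}\eps_0$. These times increase with $k$, and
$\|M_n\|_\infty\le\eps_0$ on $[t_n^0,0]$. By a diagonal argument we may assume that
the limits
$$
\pi_i^k:=\lim_{n\to\infty}\ \max_{t\in[t_n^0,t_n^k]}p_n(x_i,t)
$$
exist. They are bounded and nondecreasing in $k$. Hence there is $j$ such that
$\pi_i^k\le\pi_i^j+\eta$ for all $i$ and $k$.

Fix $i$, write $\chi:=\chi_i$, and let $t_n$ be a maximum point of $p_n(x_i,\cdot)$
in $[t_n^0,t_n^j]$. By \eqref{M} and elliptic regularity, $M_n(t_n)$ converges
uniformly to some function $Z$ along a further subsequence. We study the convex
function
$$
g(s):=\max\,(sZ-\chi),\qquad s\in\erre,
$$
which satisfies $g(0)=0$. Let $k>j$. Since $Jp-p\to0$ uniformly for $p\in\calP$, our
choices imply, for large $n$, that
\begin{equation}\label{rec}
c_n(t)-c_n(t_n)\le6\eta\quad\mbox{in }B_\rho(x_i)\cap\Ob,
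\quad\mbox{for all }t\in[t_n,t_n^k].
\end{equation}

We first take $\Phi_n:=(1-\theta)M_n(t_n)-\chi$. For $t\in[t_n,t_n^k]$, the maximum
of $\Phi_n-M_n(t)$ is at least $-\kappa/4$, whereas its values outside $B_\rho(x_i)$
are at most $-3\kappa/4$. Inside this ball, \eqref{M} and \eqref{rec} give
\begin{align*}
c_n(t)+A\Phi_n&\le c_n(t)+(1-\theta)\bigl(1-c_n(t_n)\bigr)+\eta\\
&\le1+6\eta-\theta\delta/2+\eta=1-\eta .
\end{align*}
Thus \eqref{bar} holds on $[t_n,t_n^k]$ with $\min\{\eta,\kappa/4\}$ in place of
$\eta$. Lemma~\ref{L2} yields
$$
g(1-\theta)\le g(-\theta)+2^{-k}\eps_0 .
$$
Next, we take $\Phi_n:=2\theta M_n(t_n)+\chi$. Then
$c_n(t)+A\Phi_n\ge-1+\delta/2-4\theta-\eta\ge-1+\eta$ everywhere, and the second
part of Lemma~\ref{L2} yields
$$
g(-2\theta)\le g(1-2\theta)+2^{-k}\eps_0 .
$$
We let $k\to\infty$ and use the convexity of $g$ twice, obtaining
$$
g(1-\theta)\le g(-\theta)\le\frac12\,g(-2\theta)\le\frac12\,g(1-2\theta)
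\le\frac{1-2\theta}{2(1-\theta)}\,g(1-\theta).
$$
It follows that $g(1-\theta)\le0$ and $g(-\theta)\le0$. Therefore
$|Z|\le\chi/\theta$.

Finally, since $|A\chi|/\theta\le\delta/16$, the two parts of Lemma~\ref{L2} apply on
$[t_n,t_n^j]$ with $\Phi_n:=-\chi/\theta$ and $\Phi_n:=\chi/\theta$, respectively.
They show that $|M_n(t_n^j)|\le\chi/\theta+o(1)$, so that $M_n(t_n^j)\to0$ uniformly
on $\{\chi_i=0\}$. We repeat this for each $i$, passing to successive subsequences.
Then $\|M_n(t_n^j)\|_\infty\to0$, which contradicts
$\|M_n(t_n^j)\|_\infty=2^{-j}\eps_0$.\qed

\noindent{\em Proof of Proposition~\ref{P1}.} By Lemma~\ref{L3} and \eqref{M}, the
functions $J(q_n(-\tau_n)-z_n)=AM_n(-\tau_n)$ tend to zero weakly in $H$. As
$s_n\to0$, it follows that $q_n(-\tau_n)\to v$ weakly in $H$, and thus strongly in
$V^*$. Now \eqref{E1} gives
$$
\limsup_{n\to\infty}\ \delta\int_{-\tau_n}^0\|\xi_n\|_1\le\|v-J_sv\|_*^2
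$$
for all small $s>0$. Hence the integral tends to zero. Integrating \eqref{E2} over
$(-\tau_n,0)$, and using \eqref{R} and the weak convergence of $z_n^2$ to
$\calV+v^2$, we arrive at \eqref{var}.\qed

\section{The structure of the reachable set}

\noindent{\em Proof of Theorem~\ref{T2}.} Since $z_n^2\le1$, we always have
$\calV\le1-v^2$. If $\|v\|_\infty=1$, then \eqref{main} holds with $p=0$. Otherwise,
we fix $\delta\in(0,1-\|v\|_\infty)$ and use the notation of Section~3. Along a
subsequence, one of the following three cases occurs.

\vspace{2mm}\noindent
\underline{\sc Case 1:}\ \ $\tau_n^*\to0$ and $\tau_n^*<T_n$.\quad
By the maximality of $\tau_n^*$, we may assume that $p_n(-\tau_n^*)\to p_\delta\in E$
with $\|v+p_\delta\|_\infty=1-\delta$. From $(q_n+p_n)^2\le1$ we get
$q_n^2\le1-2p_nq_n-p_n^2$. Proposition~\ref{P1}, with $\tau_n=\tau_n^*$, then shows
that $\calV+v^2\le1-2p_\delta v-p_\delta^2$, that is,
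\begin{equation}\label{pd}
\calV\le1-(v+p_\delta)^2\quad\mbox{a.e.\ in }\Omega .
\end{equation}

\vspace{2mm}\noindent
\underline{\sc Case 2:}\ \ $\tau_n^*=T_n\to0$.\quad
By {\bf (A4)}, the sequence $q_n(-T_n)$ is bounded in $V$. Its weak convergence to
$v$ is therefore strong in $H$, and \eqref{var} gives $\calV=0$.

\vspace{2mm}\noindent
\underline{\sc Case 3:}\ \ $\tau_n^*\ge\tau_0$ for some $\tau_0\in(0,1]$.\quad
We claim that again $\calV=0$. To see this, we have to exclude oscillations that
become finer and finer as $t\nearrow0$. Let $B$ be a ball with closure in $\Omega$,
so small that every $p\in\calP$ oscillates by at most $\delta/8$ in $B$. By
\eqref{E1}, \eqref{E2}, and interior elliptic regularity, the functions
$$
d_n:=1+\|R_n\|^2+\|q_n\|_{H^2(B)}^2
$$
are bounded in $L^1(-\tau_0,0)$. We may assume that $d_n\,dt$ converges weakly star
to a finite measure $\mathfrak d$ on $[-\tau_0,0]$. Then
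$\eps_k:=\mathfrak d([-2^{-k},0))\to0$ as $k\to\infty$.

For each large $k$ we pick $t_{n,k}\in(-2^{-k},-2^{-k-1})$ with
$d_n(t_{n,k})\le C2^k$. After a diagonal argument, $q_n(t_{n,k})\to q^k$ strongly in
$L^2(B)$ for each $k$. Choose $n(k)$ increasing so fast that
$\|q_{n(k)}(t_{n(k),k})-q^k\|_{L^2(B)}\to0$. Applied along this subsequence,
Proposition~\ref{P1} shows, for every $\zeta\in C_c^\infty(B)$, that
\begin{equation}\label{qk}
q^k\to v\ \mbox{ weakly in }L^2(B),\qquad
\int_B\zeta^4(\calV+v^2)\le\liminf_{k\to\infty}\int_B\zeta^4(q^k)^2 .
\end{equation}

Let $Y$ be the smallest closed interval that contains the essential range of $v$ in
$B$. Then $|r+p(x)|\le1-7\delta/8$ for $r\in Y$, $x\in B$, and $p\in\calP$. Take a
smooth nondecreasing function $\Theta$ with $\Theta'=1$ within distance $\delta/8$
from $Y$, and $\Theta'=0$ beyond distance $\delta/4$. At the points of $B$ where $q_n$
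lies in the support of $\Theta'$, we have $|\vp_n|\le1-\delta/2$, and thus
$|\xi_n|\le2L/\delta$ by \eqref{xi1}.

Now put $\psi:=\zeta^4q_n(t_{n,k})$, so that $\|\psi\|_\infty\le C_\zeta$ and
$\|\psi\|_{H^2(B)}\le C_\zeta2^{k/2}$. We test \eqref{q} by $\psi\,\Theta'(q_n)$. The
bound for $\xi_n$ and the Gagliardo--Nirenberg inequality
$\|\nabla z\|_{L^4(B)}^2\le C\|z\|_{L^\infty(B)}\|z\|_{H^2(B)}$ give
$$
\Bigl|\frac d{dt}\int_B\psi\,\Theta(q_n)\Bigr|
=\Bigl|\int_B\mu_n\,\Delta\bigl(\psi\,\Theta'(q_n)\bigr)\Bigr|
\le C_\zeta\,d_n^{1/2}\bigl(d_n^{1/2}+2^{k/2}\bigr).
$$
For $l>k$, we integrate over
$(t_{n,k},t_{n,l})\subset[-2^{-k},-2^{-l-1}]$ and let $n\to\infty$. The result is
$$
\Bigl|\int_B\zeta^4q^k\bigl(\Theta(q^l)-\Theta(q^k)\bigr)\Bigr|
\le C_\zeta\bigl(\eps_k+\eps_k^{1/2}\bigr).
$$
Pass to a subsequence along which $\Theta(q^k)$ has a weak limit $\Theta_*$. Letting
first $l\to\infty$ and then $k\to\infty$, we find that
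$\int_B\zeta^4q^k\Theta(q^k)\to\int_B\zeta^4v\,\Theta_*$. Hence
$$
\int_B\zeta^4(q^k-v)\bigl(\Theta(q^k)-\Theta(v)\bigr)\to0 .
$$
The integrand is at least $\zeta^4|q^k-v|\min\{|q^k-v|,\delta/8\}$, and $q^k$ is
uniformly bounded. So $\zeta^2q^k\to\zeta^2v$ strongly in $L^2(B)$, and \eqref{qk}
gives $\int_B\zeta^4\calV\le0$. Since $\zeta$ and the center of $B$ are arbitrary,
the claim is proved.

\vspace{2mm}
Thus, if $\calV\ne0$, then Case~1 occurs for every small $\delta$. The functions
$p_\delta$ are bounded in $E$. By \eqref{pd}, any of their limit points as
$\delta\searrow0$ satisfies \eqref{main}.\qed

\noindent{\em Proof of Theorem~\ref{T1}.} Suppose that \eqref{gap} fails for every
choice of $k_0$ and $c$. Then, along a sequence $k\to\infty$, there are
$z_k\in\calR$ such that either $\|z_k-v_k\|_*\le k^{-2}$ or $\|z_k-v_k\|\to0$. In
both cases $z_k\to v$ weakly star, and we may assume that $(z_k-v)^2$ has a weak star
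limit $\calV$. For nonnegative $\psi\in C_c^\infty(\Omega)$,
$$
\iO\psi\,(z_k-v)^2\ge\iO\psi\,(v_k-v)^2+2\iO\psi\,(v_k-v)(z_k-v_k).
$$
The last integral tends to zero, because $\psi\,(v_k-v)$ is bounded in $H$ and of
order $k$ in $V$. It follows that $\calV\ge\varrho^2/2$ almost everywhere, which
contradicts Theorem~\ref{T2}.

On $\calK_m$, convergence in any $L^p$ norm implies convergence in $V^*$. Hence
$\overline\calR\cap\calK_m$ is closed for all the norms in question. Given
$z\in\calK_m$ and $\eps\in(0,1)$, we apply \eqref{gap} with
$v:=(1-\eps)z+\eps m$ and $\varrho:=\eps(1-|m|)/2$. For large $k$ we obtain
$v_k\in\calK_m\setminus\overline\calR$ with $\|v_k-z\|_\infty\le3\eps$. So
$\overline\calR\cap\calK_m$ has empty interior in $\calK_m$.\qed

\begin{remark}{\rm
(i) Both theorems also hold on the torus $\erre^d/2\pi{\mathbb Z}^d$. Only the proof
of Lemma~\ref{L2} needs a change: one extends the functions periodically, takes
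$\psi(x)=|x|^2$, and maximizes over $\erre^d$. By periodicity, the maximum points
stay in a fixed bounded set. Taking $b=\gamma=0$, we see that \cite[Thm.~1.2]{HMT}
has no counterpart for the potentials \eqref{pot}, for any finite number of Fourier
modes and any control time.

\noindent
(ii) Suppose that the temperature distribution itself is prescribed, with values in a
finite-dimensional subspace of $C^4(\Ob)\cap W$. Its Laplacian then acts as a mass
source $f_1$ in the isothermal equation, so our results apply. A heat source with a
general profile is different, since it generates an infinite-dimensional family of
temperatures. We claim nothing for such heat sources, unless they are bounded as in
{\bf (A3)}.

\noindent
(iii) The proof is indirect and gives no estimate for $k_0$ and $c$ in \eqref{gap}.
Nor does it exclude controllability to special targets, such as homogeneous
equilibria.
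}\end{remark}

\end{document}
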